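# Sequential Convex Programming with inner-convex approximations gains from Taylor terms up to order four, and no further

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of convex problems that a sequential convex programming procedure with inner-convex approximations needs to solve is studied. For a smooth non-convex cost with linear equality constraints, a procedure built from fourth-order Taylor expansions is shown to reach a gradient of norm $\epsilon$ in $O(\epsilon^{-5/4}\log^{9/4}(1/\epsilon))$ iterations, in any dimension. The procedure uses deliberately loose approximations to keep its iterates on the walls of a valley. It is then proven that every deterministic procedure working from local information needs $\Omega(\epsilon^{-5/4})$ iterations, however many derivatives are bounded and available. Non-convex Taylor models, in contrast, keep improving with their order. Finally, a single non-convex inequality constraint is shown to force $\Omega(\epsilon^{-2})$ iterations for every choice of approximations, on an analytic problem in two variables.

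## 1. Introduction

An optimization algorithm that runs onboard a vehicle may be interrupted at any time, so its iterates should be admissible and steadily improving. Sequential convex programming (SCP) has both properties when each function is replaced by a tangent convex overestimator, called an inner-convex approximation. This was shown by Marks and Wright [1].

Virgili-Llop and Romano [2] obtain these approximations by convexifying a Taylor series term by term, up to any order. Their construction raises a question. *If the Taylor terms are convexified in the best possible way, how many of them can reduce the number of iterations?*

When convexity is not required, every term helps. Regularized Taylor models of order $p$ reach a gradient of norm $\epsilon$ in $O(\epsilon^{-(p+1)/p})$ iterations [3, 4], and this is optimal when the $p$-th derivative is Lipschitz [5]. For $p=3$, nearly the same rate is available from gradients and Hessians alone [6]. None of these methods is required to minimize a convex overestimator.

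For convex models of non-convex functions, the guarantees known to us are weaker. The sos-convex Taylor models of [7] have a global bound of $O(\epsilon^{-2})$ [8]. Inner-convex SCP has an $O(\epsilon^{-2})$ bound under Lipschitz gradients and regularity assumptions on the constraints [9].

On the side of lower bounds, Jarre [10] counted the segments of polygonal descent paths in a curved valley. More recently, it was shown that high-order smoothness cannot reduce the number of projections onto an unknown high-dimensional convex set below $\epsilon^{-2}$ [11].

### 1.1 Contributions

Three contributions are made.

1. An inner-convex SCP is constructed that attains the fourth-order rate $\epsilon^{-5/4}$ up to a logarithmic factor (Theorem 1).
2. The exponent $5/4$ is shown to be optimal for every order of smoothness $p\ge4$ (Theorem 2). Inner-convexity therefore costs a power of $\epsilon$ for every $p\ge5$.
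3. With one non-convex inequality constraint, no choice of approximations improves on the first-order exponent $2$ (Theorem 3). Unlike the bound in [11], this holds in the plane and with full knowledge of the problem.

The following heuristic explains the exponent, and is not used in the proofs. In the valley $(b-\sin a)^2-\epsilon a$, a chord of length $t$ rises about $t^4$ above the floor and gains about $\epsilon t$. A step that starts on the floor is thus limited to $t\approx\epsilon^{1/3}$. A step that starts at height $s$ on a wall can have length $s^{1/4}$. By giving up almost none of its cost, a procedure accumulates a height $s\approx\epsilon$ over a unit distance, and can then take steps of length $\epsilon^{1/4}$. Theorem 1 realizes this in general. Theorem 2 forces the accumulated height to be lost after every unit of distance.

### 1.2 Organization of the paper

Section 2 defines the problems and the procedures. Section 3 identifies steps that inner-convex approximations can produce. The fourth-order procedure is given in Section 4 and the matching lower bound in Section 5. Section 6 treats a problem with a keep-out zone.

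## 2. Non-convex problems and inner-convex SCP procedures

Linear equality constraints are removed by restricting all functions to the affine subspace they define. This leaves the following problem.

**Problem $P$. Non-convex programming problem**

$$\text{minimize } f_0(x)\qquad\text{subject to } f_i(x)\le0,\quad i=1,\dots,q.$$

An *inner-convex approximation* of $f$ at $x$ is a convex differentiable function $f_{\rm cvx}$ with

$$f_{\rm cvx}\ge f,\qquad f_{\rm cvx}(x)=f(x),\qquad \nabla f_{\rm cvx}(x)=\nabla f(x).$$

An *inner-convex SCP* starts at an admissible point $x_{(0)}$. It replaces each function by such an approximation at $x_{(k)}$, and takes a solution of the resulting convex problem as $x_{(k+1)}$. By convexity,

$$\text{every point of }[x_{(k)},x_{(k+1)}]\text{ is admissible and has cost at most }f_0(x_{(k)}).\tag{1}$$

In Sections 3 to 5 there are no inequality constraints, and $f=f_0$. The class $\mathcal F_p$ consists of the functions $f\in C^{p+1}(\mathbb R^n)$, for any $n$, with

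$$\|\nabla^jf\|\le1\quad(2\le j\le p+1),\qquad f(x_{(0)})-\inf f\le1 .$$

Other bounds reduce to these by scaling $f$. Tensor norms are operator norms, and for symmetric tensors these equal $\max_{\|u\|=1}|\nabla^jf[u]^j|$.

A procedure is *local* if it is deterministic and $x_{(k+1)}$ depends on $f$ only through its restrictions to arbitrarily small neighborhoods of $x_{(0)},\dots,x_{(k)}$. In particular, it may use all the derivatives at all past iterates.

The closed ball with center $x$ and radius $R$ is written $\mathcal B(x,R)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. Steps produced by inner-convex approximations

Property (1) has a near converse. The function need not decrease monotonically along the step.

**Proposition 1.** *Let $U\ge f$ be a $C^2$ function with $U(x)=f(x)$ and $U(w)=O(1+\|w\|^5)$. Suppose that, for some $\mu>0$,*

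$$U(x+\theta(y-x))\le f(x)-\mu\theta,\qquad 0\le\theta\le1 .$$

*Then an inner-convex approximation of $f$ at $x$ with unique minimizer $y$ can be constructed from $U$, $x$ and $y$.*

**Proof.** Translate so that $x=0$ and $f(x)=0$. Let $g=\nabla U(0)=\nabla f(0)$ and $G=-g^Ty\ge\mu$. Put $\theta(w)=-g^Tw/G$, and let $d(w)$ be the distance from $w$ to $[0,y]$. For $M\ge G$, define $\psi$ by $\psi(0)=0$ and $\psi'(\theta)=\min\{-G+M\theta,-\mu/2\}$. Set

$$f_{\rm cvx}(w)=\psi(\theta(w))+\tfrac{\mu}{4}\theta(w)^2+M'\big(d(w)^2+d(w)^6\big).$$

This function is convex and differentiable, with value $0$ and gradient $g$ at the origin. It is minimized exactly where $\theta=1$ and $d=0$, that is, at $y$. It remains to show that $f_{\rm cvx}\ge U$ for large $M$ and $M'$.

Let $u(\theta)=U(\theta y)$, and choose $\theta_1\in(0,1]$ with $u'\le-\mu/2$ on $[0,\theta_1]$. For large $M$ we have $u'\le\psi'$ on $[0,\theta_1]$. We also have $\psi(\theta)\ge-\mu\theta/2-G^2/(2M)\ge-\mu\theta$ on $[\theta_1,1]$. Hence $\psi\ge u$ on $[0,1]$, and $f_{\rm cvx}>U$ on $(0,y]$.

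Near the origin, $\psi(\theta(w))=g^Tw+M\theta(w)^2/2$ and $U(w)=g^Tw+O(\|w\|^2)$. Moreover $\|w\|^2=O(\theta(w)^2+d(w)^2)$. Thus, for large $M$ and $M'$, we have $f_{\rm cvx}\ge U$ on a neighborhood of $[0,y]$. Outside that neighborhood $d$ is bounded away from zero and $d^6$ outgrows $U$, so a further increase of $M'$ completes the proof. ∎

We say that $x$ *sees $y$ with margin* $\mu>0$ if $f(x+\theta(y-x))\le f(x)-\mu\theta$ for $0\le\theta\le1$. Let $T_x$ be the fourth-order Taylor polynomial of $f$ at $x$.

**Corollary 1.** *If $f\in\mathcal F_4$ and $x$ sees $y$ with margin $\mu\ge\|y-x\|^5$, then one SCP iteration, built from $T_x$ and $y$, moves from $x$ to $y$.*

**Proof.** The function $U=T_x+\|\cdot-x\|^5/120$ satisfies $f\le U\le f+\|\cdot-x\|^5/60$. Proposition 1 applies with $\mu/2$. ∎

## 4. SCP with fourth-order inner-convex approximations

**Theorem 1.** *For all sufficiently small $\epsilon$ there is a local inner-convex SCP with the following property. Using only the derivatives of order at most four at its iterates, it reaches $\|\nabla f(x_{(k)})\|\le\epsilon$ on every $f\in\mathcal F_4$ within*

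$$C\,\epsilon^{-5/4}\log^{9/4}(1/\epsilon)$$

*iterations.*

Four propositions support the proof. Two of them keep the iterate on the walls, and two find a way down.

### 4.1 Parameters

Let $A$ be a large absolute constant, and put

$$\ell=\log(1/\epsilon),\qquad r=\Big(\frac{\epsilon}{A\ell}\Big)^{1/4},\qquad K_0=\frac{\epsilon}{r^3}=A\ell r .$$

Until the final count, the constants $c$ and $C$ do not depend on $A$. Once $A$ is fixed, $\epsilon$ is taken small.

The procedure runs in phases. At the first point of a phase, let $K=\|\nabla^4f\|\le1$, and let $v$ be a unit vector with $|\nabla^4f[v]^4|=K$. A phase with $K<K_0$ is a single iteration. A phase with $K\ge K_0$ passes through *scales* $t\in[\epsilon/80,r]$, to which we attach

$$s=Kt^4,\qquad R=50t,\qquad \delta=R^5,\qquad \beta=\tfrac18\min\{s,\epsilon t\}.$$

Both $s$ and $\epsilon t$ are at least $A\ell t^5$, so

$$\ell\,\delta\le C\beta/A\le Cs/A.\tag{2}$$

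Two further quantities are fixed throughout the phase: $\eta=10^{-3}$ and $\rho=K(\epsilon/80)^4/100$. Since $K\ge K_0\ge\epsilon$, we have $c\epsilon^5\le\rho\le s/100\le t/100$.

At every iterate $x$, Taylor's theorem gives

$$|f-T_x|\le\delta,\qquad \|\nabla f-\nabla T_x\|\le\delta/(2R)\qquad\text{on }\mathcal B(x,R).\tag{3}$$

Also $\|\nabla f(x)\|^2\le2(f(x)-\inf f)\le2$, so $\|\nabla f\|\le2$ on $\mathcal B(x,1/2)$. It will be verified in Section 4.4 that every iterate of the phase satisfies

$$|\nabla^4f(x)[v]^4|\ge K/2,\qquad\|\nabla^4f(x)\|\le2K.\tag{4}$$

The *oscillation* of a function on a set is its maximum minus its minimum. We use the inequalities of Chebyshev and Markov [12] in the following form. If $\varphi$ has degree at most four and oscillation $\omega$ on $[0,1]$, then

$$|\text{coefficient of }\theta^4|\le64\,\omega,\qquad |\varphi'|\le16\,\omega\ \text{ on }[0,1].\tag{5}$$

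### 4.2 Moving between the walls

A *capsule* $Q$ is the closed $\rho$-neighborhood of a segment of length at most $t$. Its *core* $Q^\circ$ is obtained by shrinking $Q$ about its center by the factor $1-\eta$. Two capsules $Q$ and $Q'$ are *adjacent* if both cores lie in $Q\cap Q'$.

A point $x$ *overlooks* $Q$ if $x\in Q^\circ+[-17t,17t]\,v$ and $x$ sees every point of $Q$ with margin $\delta$.

The next proposition passes from one capsule to the next while hardly lowering the cost. The resulting paths resemble the diffuse reflection paths of computational geometry [13].

**Proposition 2.** *Suppose that an iterate $x$ satisfies (4) and overlooks $Q$. Let $Q'$ be adjacent to $Q$, with $s\le f(x)-f(q)\le11s$ for all $q\in Q'$. Then one of the following can be found from $T_x$.*

*(a) A point $x'\in\mathcal B(x,R)$, seen from $x$ with margin $\delta$, that overlooks $Q'$. It sees every point of $Q'$ with margin $3\delta$, and $f(x')\ge f(x)-C\delta$.*

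*(b) A segment in $\mathcal B(x,R)$, parallel to $v$ and of length at most $17t$, on which $T_x$ has oscillation at least $10s$. All its points are seen from $x$ with margin $\delta$.*

**Proof.** Replacing $v$ by $-v$ if necessary, write $x=\bar q-\tau v$ with $\bar q\in Q^\circ$ and $0<\tau\le17t$. Let $o$ be the center of $Q'$, and let $\Gamma=4\delta/\eta$. For $\lambda\ge0$, consider the convex cone $E_\lambda$ over $Q'$ formed by the points

$$y(q,\theta)=(1-\theta)q+\theta(o+\lambda v),\qquad q\in Q',\quad\theta\in[0,1],$$

together with the inequalities

$$-22s\le T_x(y(q,\theta))-f(x)\le-2\delta-\Gamma(1-\theta).\tag{6}$$

By (2) and (3), they hold strictly for all $(q,\theta)$ when $\lambda=0$. Increase $\lambda$ until equality first occurs, at a pair $(q^*,\theta^*)$, and put $y^*=y(q^*,\theta^*)$.

Equality does occur, with $\lambda\le17t$. Indeed, while (6) holds, the quartic $\theta\mapsto T_x(o+\theta\lambda v)$ has oscillation at most $22s$. By (4) and (5), $K\lambda^4/48\le64\cdot22\,Kt^4$. Since $\bar q\in Q'$, it follows that $E_\lambda\subset\mathcal B(x,R)$. Then (3) and (6) give $f\le f(x)-\delta$ on $E_\lambda$.

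The values of $T_x$ at $q^*$ and $y^*$ differ by at least $s/2$. By (5), the derivative of $\theta\mapsto T_x(y(q^*,\theta))$ is at most $352s$ in absolute value. Hence $\theta^*\ge1/704>\eta$, and

$$y^*=\bar q'+\theta^*\lambda v,\qquad \bar q'=(1-\theta^*)q^*+\theta^*o\in Q'^\circ .$$

Let $y=\bar q'+\tau'v$ be any point of $[\bar q',y^*]$. The segment $[x,y]$ contains the point $(\tau'\bar q+\tau\bar q')/(\tau+\tau')$, which lies in $Q\cap Q'$ by adjacency. The point $x$ sees this point with margin $\delta$, and the rest of the segment lies in $E_\lambda$. Therefore $x$ sees $y$ with margin $\delta$.

If equality occurs on the left of (6), then $T_x(\bar q')-T_x(y^*)\ge10s$. The segment $[\bar q',y^*]$ gives (b).

If equality occurs on the right, take $x'=y^*$. Then $f(x')\ge f(x)-3\delta-\Gamma$. For $q\in Q'$ and $\alpha\in[0,1]$, the point $(1-\alpha)x'+\alpha q$ has the form $y(\tilde q,(1-\alpha)\theta^*)$ with $\tilde q\in Q'$. By (6),

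$$T_x\big((1-\alpha)x'+\alpha q\big)\le T_x(x')-\Gamma\theta^*\alpha\le T_x(x')-4\delta\alpha .$$

The gradient bound in (3) shows that $x'$ sees $q$ with margin $3\delta$. This gives (a). ∎

**Proposition 3.** *Let $x$ be an iterate. Let $S\subset\mathcal B(x,R)$ be a segment parallel to $v$, of length at most $17t$, on which $T_x$ has oscillation at least $5s$. Then points $x',z\in S$ can be found from $T_x$ such that $x'$ overlooks $\mathcal B(z,\rho)$ and $3s\le f(x')-f(z)\le6s$.*

**Proof.** Take a shortest subsegment on which the oscillation is $5s$. Parametrize it by $\alpha\in[0,1]$ so that the restriction $\varphi$ of $T_x$ has its maximum at $0$ and its minimum at $1$. Let $z$ correspond to $\alpha=1$, and let $x'$ correspond to a maximizer $\alpha_0$ of $\varphi(\alpha)+s\alpha$.

Then $4s\le\varphi(\alpha_0)-\varphi(1)\le5s$, which gives the bounds on $f(x')-f(z)$. By (5), it also gives $1-\alpha_0\ge1/20$.

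For $\alpha\ge\alpha_0$ we have $\varphi(\alpha)\le\varphi(\alpha_0)-s(\alpha-\alpha_0)$. By (3), $x'$ sees $z$ with margin $s/20-\delta$. Since $\|\nabla f\|\le2$, moving the endpoint by at most $\rho$ lowers the margin by at most $2\rho\le s/50$. By (2), the remaining margin exceeds $\delta$. ∎

### 4.3 Advancing along the floor

The next proposition shows that a barrier much higher than the quartic term is always accompanied by a descent. Extrapolation along a nearly cubic function is used for a similar purpose in [14].

**Proposition 4.** *Let $T$ be a polynomial of degree at most four with $\|\nabla^4T\|\le2K$, and let $z$ be a point. There is $z'\in\mathcal B(z,t)$ such that $|T-T(z)|\le s$ on $[z,z']$, and either $T(z')\le T(z)-\beta$ or $\|\nabla T(z')\|\le\epsilon/2$.*

**Proof.** Follow the steepest descent curve of $T$ from $z$ until $T$ has dropped by $\beta$ or $\|\nabla T\|\le\epsilon/2$. Its length is at most $2\beta/\epsilon\le t/4$. If $|T-T(z)|\le s$ on the chord to the endpoint, take that endpoint as $z'$.

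Otherwise, by continuity, the curve contains a point $z+h$ for which $\varphi(\theta)=T(z+\theta h)-T(z)$ satisfies $\max_{[0,1]}|\varphi|=s$. Note that $-\beta\le\varphi(1)\le0$. If $\varphi$ takes the value $-s$ on $[0,1]$, take the corresponding point as $z'$.

In the remaining case $\varphi(\theta_0)=s$ for some $\theta_0\in(0,1)$. Write

$$\varphi(\theta)=\theta\varphi(1)+\theta(1-\theta)\psi(\theta).$$

Here $\psi$ has degree at most two and $\psi(\theta_0)\ge4s$. Its quadratic coefficient is at most $2K(t/4)^4/24<s/4$ in absolute value.

If $\psi'(\theta_0)\ge0$, then $\psi\ge3s$ on $[1,2]$. Thus $\varphi\le0$ there, and $\varphi(2)\le-6s$.

If $\psi'(\theta_0)<0$, then $\psi\ge3s$ on $[-1,0]$. Thus $\varphi\le\beta$ there, and $\varphi(-1)\le\beta-6s$.

Move from $z$ along $h$ in the first case and along $-h$ in the second. Take as $z'$ the first point where $\varphi=-s$. ∎

When the quartic term is small there may be no walls. The following property of cubics is then used instead. The local minima of cubics are studied in detail in [15].

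**Proposition 5.** *Let $F$ be a polynomial of degree at most three with $g=\nabla F(0)\ne0$. Either $F$ is non-increasing along some ray from $0$, or it is non-increasing along a segment from $0$ to a critical point.*

**Proof.** Suppose there is no such ray. For unit vectors $u$ with $g^Tu\le0$, put

$$\varphi_u(\theta)=F(\theta u),\qquad\theta(u)=\inf\{\theta>0:\varphi_u'(\theta)>0\}<\infty.$$

If $g^Tu=0$, then $\varphi_u''(0)>0$, since otherwise one of $\pm u$ would give a non-increasing ray. In this case $\theta(u)=0$. If $g^Tu<0$, then $\varphi_u'$ changes sign at $\theta(u)>0$. In both cases $\theta(u)$ is a root of $\varphi_u'$ with $\varphi_u''>0$. A polynomial of degree at most two has at most one root with positive derivative, so $\theta(u)$ is continuous by the implicit function theorem.

Let $u_*$ minimize $F(\theta(u)u)$ over the closed hemisphere. The minimum is below $F(0)$, so $g^Tu_*<0$. For $(\theta,u)$ near $(\theta(u_*),u_*)$, the function $\varphi_u$ is convex between $\theta$ and $\theta(u)$. Hence

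$$F(\theta u)\ge F(\theta(u)u)\ge F(\theta(u_*)u_*).$$

Thus $\theta(u_*)u_*$ is a local minimizer of $F$, and $F$ is non-increasing on the segment that leads to it. ∎

### 4.4 The procedure and its iteration count

**Proof of Theorem 1.** Consider a phase that starts at $x$, with $g=\nabla f(x)$ and $\|g\|>\epsilon$.

*Phases with $K<K_0$.* Let $T^{(3)}(h)$ be the cubic Taylor polynomial of $f(x+h)$, and put

$$U(h)=T^{(3)}(h)+\frac{K_0}{24}\|h\|^4+\frac{\|h\|^5}{120},\qquad F(h)=T^{(3)}(h)+\frac{\epsilon}{4r}\|h\|^2 .$$

Then $U(h)\ge f(x+h)$ for all $h$. Since $r\le K_0$, we also have $U(h)\le F(h)-\epsilon\|h\|^2/(6r)$ for $\|h\|\le r$.

By Proposition 5 there is $h\ne0$ with $\|h\|\le r$ such that $F$ is non-increasing on $[0,h]$, and either $\|h\|=r$ or $\nabla F(h)=0$. Thus $U(\theta h)\le f(x)-\sigma\theta^2$ on $[0,1]$, where $\sigma=\epsilon\|h\|^2/(6r)$.

Put $h'=h-\kappa g$. Then $U(\theta h')=U(\theta h)-\kappa\|g\|^2\theta+O(\kappa\theta^2)$. For small $\kappa>0$ it follows that

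$$U(\theta h')\le f(x)-\kappa\|g\|^2\theta-\sigma\theta^2/2 .$$

By Proposition 1, one iteration moves to $x+h'$. If $\|h\|=r$, the cost falls by at least $\epsilon r/12$. If $\nabla F(h)=0$, then

$$\|\nabla f(x+h)\|\le\epsilon/2+2K_0r^3/6=5\epsilon/6.$$

Choosing $\kappa\|g\|\le\epsilon/6$ then gives $\|\nabla f(x+h')\|\le\epsilon$, and the procedure stops.

*Phases with $K\ge K_0$.* A *state* at scale $t$ consists of the current iterate $x$ and a point $z$ such that

$$x\text{ overlooks }\mathcal B(z,\rho),\qquad 3s\le f(x)-f(z)\le9s .$$

We call $f(x)-f(z)$ the *depth*. All the moves below are SCP iterations by Corollary 1.

To obtain the first state, take $t=\epsilon/80$ and the segment

$$S=\{x-\tfrac{\epsilon}{2}\,g/\|g\|+\alpha v:\ 0\le\alpha\le10t\}\subset\mathcal B(x,R).$$

Since $\|\nabla^2f\|\le1$, every point of $S$ is seen from $x$ with margin $\epsilon^2/8\ge R^5$. By (5), the oscillation of $T_x$ on $S$ is at least $K(10t)^4/(24\cdot64)>5s$. Proposition 3 gives a state after one iteration.

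From a state, a *leg* is performed as follows. Apply Proposition 4 to $T=T_x$ and $z$, and obtain $z'$. By (3), on the $\rho$-neighborhood of $[z,z']$,

$$|f-f(z)|\le s+2\delta+s/50 .\tag{7}$$

Join $\mathcal B(z,\rho)$ to $\mathcal B(z',\rho)$ by a chain of adjacent capsules. First lengthen the axis from the point $z$ to the segment $[z,z']$, and then shorten it toward $z'$. Two nested axes with a common endpoint and lengths $\lambda\le\lambda'$ give adjacent capsules whenever

$$(1-\eta/2)\lambda'\le\lambda+\eta\rho .$$

Since $t/\rho\le C\epsilon^{-5}$, at most $C\ell$ capsules are needed.

Apply Proposition 2 along the chain, moving to $x'$ each time that alternative (a) occurs. These moves lower the cost by at most $C\ell\delta$ in total. By (2), we may choose $A$ so that this is at most $\beta/4$ and $\delta\le\beta/8$. Together with (7), this shows that every capsule stays between $s$ and $11s$ below the current cost, as Proposition 2 requires. The leg ends in one of three ways.

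1. Alternative (b) occurs. Replace $t$ by $2^{1/4}t$, which doubles $s$. Proposition 3 gives a state at the new scale after one iteration.

2. The end of the chain is reached, and $\|\nabla T(z')\|\le\epsilon/2$. Move to $z'$ and stop. By (3), $\|\nabla f(z')\|\le\epsilon/2+R^4\le\epsilon$.

3. The end of the chain is reached at an iterate $x'$, and $T(z')\le T(z)-\beta$. Replace $(x,z)$ by $(x',z')$. The depth has grown by at least $\beta-2\delta-\beta/4\ge\beta/2$, and it is at most $11s$. If $f(x')-T_{x'}(z')<8s$, the depth is at most $9s$, and we have a state at the same scale. Otherwise the depth is at least $7s$, and we replace $t$ by $2^{1/4}t$. We again have a state, because the margin $3\delta$ exceeds $2^{5/4}\delta$.

The phase ends at the first state with $t>r/2$, by a move to $z$. This last move lowers the cost by at least $3s\ge3Kr^4/16$.

*Verification of (4).* By case 3, the number of legs at scale $t$ is at most

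$$1+12s/\beta\le C(1+Kt^3/\epsilon).$$

Each leg moves $z$ by at most $Ct$, and its iterates stay within $Ct$ of $z$. The scales increase geometrically and never exceed $r$. So, as long as (4) has held, the iterates stay within

$$C\,(r+Kr^4/\epsilon)\le CK/(A\ell)\le K/2$$

of the first point of the phase, for $A$ large. Since $\|\nabla^5f\|\le1$, condition (4) holds throughout the phase by induction.

*The count.* There are at most $C\ell$ scales, and each leg takes at most $C\ell$ iterations. A phase with $K\ge K_0$ therefore takes at most

$$C\ell\,(\ell+Kr^3/\epsilon)\le C\ell^2K/K_0$$

iterations. Unless the procedure stops during it, such a phase lowers the cost by at least $cKr^4=c\,\epsilon rK/K_0$.

Thus every phase except the last, of either kind, lowers the cost by at least $c\epsilon r/\ell^2$ per iteration on average. The total decrease is at most $1$, and the last phase takes at most $C\ell^2/\epsilon$ iterations. The total is at most $C\ell^2/(\epsilon r)=CA^{1/4}\epsilon^{-5/4}\ell^{9/4}$. ∎

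Two remarks are in order.

1. The theorem counts convex problems and Taylor expansions. It does not bound the arithmetic needed to construct the approximations, which includes maximizing a quartic form on a sphere.
2. The approximations are far from tight. A step of type (a) lowers the cost by only $O(\delta)$, although it passes over points that are at least $s$ lower.

## 5. Taylor terms beyond the fourth order

**Theorem 2.** *For every $p\ge1$ there is $c_p>0$ such that, for all sufficiently small $\epsilon$, the following holds. Every local inner-convex SCP on $\mathcal F_p$ has $\|\nabla f(x_{(k)})\|>\epsilon$ for all $k\le c_p\epsilon^{-5/4}$, on some $C^\infty$ function $f\in\mathcal F_p$.*

The proof uses the chain and resisting-oracle technique of [5]. The new element is a chain of curved passages separated by regions without walls. The next passage can be discovered only from inside such a region, where any accumulated height is lost. Two propositions describe the construction.

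Let $w=(a,b)\in\mathbb R^2$ and $w^*=(12,0)$. Fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$, supported in $[3,9]$ and equal to $1$ on $[4,8]$;
- $\gamma$, supported in $(5,7)$, with $|\gamma|,|\gamma'|\le1/2$, and with $\gamma''$ equal to a non-zero constant on $[5.5,6.5]$;
- $\Theta\ge0$, convex, zero on $[-2,14]$, tending to infinity in both directions, and with bounded derivatives of every positive order.

With $\Phi''=\chi$, define

$$W(a,b)=\Phi(a+b)+\Phi(a-b)-2\Phi(a),\qquad V(a,b)=W(a,b-\gamma(a))+\Theta(a).$$

**Proposition 6.** *The function $V$ has the following properties.*

*(i) It is non-negative, its derivatives of positive order are bounded, and $\{V<1\}$ is bounded. It vanishes on $\mathcal B(0,2)$ and on $\mathcal B(w^*,2)$.*

*(ii) If $5\le a\le7$ and $V<1$, then $V=(b-\gamma(a))^2$.*

*(iii) If $V(w)<1$, there is $\xi$ with $\|\xi\|\le\sqrt2$, $\ \xi^T\nabla V(w)\le0$ and $\xi^T(w-w^*)\le-\|w-w^*\|/2$.*

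**Proof.** Parts (i) and (ii) follow from the formula

$$W(a,b)=\int_{-|b|}^{|b|}(|b|-|u|)\,\chi(a+u)\,du$$

and the boundedness of $\Phi'$. For (iii), note that

$$\partial_bW=\int_{a-b}^{a+b}\chi,\qquad\partial_aW=\int_a^{a+b}\chi-\int_{a-b}^a\chi.$$

Hence $|\partial_aW|\le\operatorname{sgn}(b)\,\partial_bW$. If $a\notin(5,7)$, the vector $\xi=(\operatorname{sgn}(12-a),-\operatorname{sgn}b)$ therefore has the required properties.

If $a\in(5,7)$, take $\xi=(1,\gamma'(a))$. By (ii), $\xi^T\nabla V=0$ and $|b|\le3/2$. Thus $\xi^T(w-w^*)\le a-12+3/4\le-\|w-w^*\|/2$. ∎

Now take $m>4$ blocks $w_i=(a_i,b_i)$, and put

$$d_i=\|w_i-w^*\|^2,\qquad S_i=d_1+\dots+d_i,\qquad S_0=0 .$$

Let $\Psi$ be smooth and non-increasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define

$$G_i=1-\big(1-\Psi(S_{i-1})\big)\big(1-\Psi(d_{i+1}/2)\big)\quad(i<m),\qquad G_m=\Psi(S_{m-1}),$$

$$H=\sum_{i=1}^mV(w_i)-\frac1m\sum_{i=1}^mG_i\,e^{-d_i}.$$

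Each $G_i$ lies in $[0,1]$ and is non-increasing in every $d_l$. It equals $1$ if $S_{i-1}\le1/2$, and also if $i<m$ and $d_{i+1}\le1$.

**Proposition 7.** *There is $C_p\ge1$, independent of $m$, such that $H/C_p\in\mathcal F_p$ with starting point $0$. Moreover, if $H\le0$ and $w_m=0$, then $\|\nabla H\|\ge c/m$.*

**Proof.** We have $H(0)\le0$ and $H\ge-1$. The first sum is separable, so its derivatives of order at least two are bounded independently of $m$.

Each $G_ie^{-d_i}$ is built from at most three fixed functions of squared distances to affine subspaces. Each of these functions is constant or exponentially small at large distances. The derivatives of $G_ie^{-d_i}$ are therefore bounded independently of $m$, and so are those of the average. This proves the first claim.

Suppose that $H\le0$ and $w_m=0$. Then $V(w_l)<1$ for every $l$, so $d_l\le C$. Let $i$ be the first index with $S_i>1/2$, which exists because $d_m=144$.

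For $l\le i$ we have $G_l=1$. By the monotonicity of all the terms, the derivative of $-\frac1m\sum_jG_je^{-d_j}$ with respect to $d_l$ is at least $e^{-d_l}/m\ge c/m$. With the vector $\xi$ of Proposition 6(iii) at $w_l$, this gives

$$\xi^T\nabla_{w_l}H\le-c\,\|w_l-w^*\|/m .$$

Squaring and summing over $l\le i$ yields $\|\nabla H\|^2\ge c\,S_i/m^2\ge c/m^2$. ∎

**Proof of Theorem 2.** We run the procedure for $N$ iterations in dimension $n=2m+N$, starting at $0$, on

$$f(x)=H(E_1^Tx,\dots,E_m^Tx)/C_p .$$

The matrices $E_i\in\mathbb R^{n\times2}$ have jointly orthonormal columns and are fixed during the run.

Suppose that $E_1,\dots,E_j$ have been fixed when $x_{(k)}$ is produced; initially $j=0$. If $j<m$ and $S_j\le1$ at $x_{(k)}$, set $k_j=k$. Then fix $E_{j+1}$ orthogonal to the earlier matrices and to $x_{(0)},\dots,x_{(k)}$, and increase $j$ by one. Any matrices left at the end of the run are fixed orthogonal to all the iterates. The dimension is large enough for these choices.

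After this update, either all the matrices are fixed, or $x_{(k)}$ satisfies $S_j>1$ and $w_i=0$ for all $i>j$. In the second case $V(w_i)$, $\Psi(d_i/2)$ and $G_i$ vanish near $x_{(k)}$ for all $i>j$. Thus $f$ is determined near $x_{(k)}$ by the matrices already fixed. The run is therefore the run of the procedure on the final $f$, and (1) holds along it.

Suppose that $k_j$ and $k_{j+1}$ are both defined. At $x_{(k_j)}$ we have $S_j\le1$ and $w_i=0$ for $i>j$. Hence every $V(w_i)$ vanishes, and $G_i=1$ for $i\le j-1$. Since $e^{-d}\ge1-d$,

$$H\le-(j-2)/m\qquad\text{at }x_{(k_j)}.$$

Consider the polygonal path from $x_{(k_j)}$ to $x_{(k_{j+1})}$. On it $w_i=0$ for $i\ge j+2$, so $G_i=0$ for $i\ge j+3$. Consequently,

$$H\ge V(w_{j+1})-(j+2)/m .$$

By (1), the whole path satisfies $V(w_{j+1})\le4/m<1$.

Along this path $a_{j+1}$ goes from $0$ to at least $11$. In the strip $5.5\le a_{j+1}\le6.5$, Proposition 6(ii) gives

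$$|b_{j+1}-\gamma(a_{j+1})|\le2m^{-1/2}.$$

On a straight piece of horizontal extent $\lambda$ in the strip, $b-\gamma(a)$ is a quadratic in $a$ with oscillation at least $|\gamma''|\lambda^2/8$. Hence $\lambda\le Cm^{-1/4}$, and crossing the strip requires

$$k_{j+1}-k_j\ge c\,m^{1/4}.$$

It follows that $k_{m-1}$ is not reached if $N<c\,(m-1)m^{1/4}$. In that case $w_m=0$ at every iterate, and Proposition 7 gives $\|\nabla f(x_{(k)})\|\ge c/(C_pm)$. Choose $m=\lfloor c/(2C_p\epsilon)\rfloor$, with the constant $c$ of this last bound, to complete the proof. ∎

The theorem covers every truncation order of the construction in [2], provided that the regularization is large enough to give a true overestimator. It also covers any other way of convexifying the Taylor terms.

## 6. Application to a problem with a keep-out zone

With an inequality constraint, the boundary of the admissible set can take the place of one of the walls. The iterates then cannot preserve their height. Consider a keep-out zone lying below a sine curve, and let $\omega=192\epsilon\le1$.

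**Problem $P_\epsilon$. Non-convex cost with one keep-out zone**

$$\text{minimize } f_0=b-\sin a-\tfrac1{64}\sin(\omega a)\qquad\text{subject to } f_1=\sin a-b\le0 .$$

Both functions are analytic, and their derivatives of every positive order are bounded by an absolute constant. Moreover $\|\nabla f_1\|\ge1$ everywhere. The starting point is the origin, whose cost is $1/64$ above the minimum.

**Theorem 3.** *Every inner-convex SCP, local or not, needs at least $10\lfloor1/(2\pi\omega)\rfloor^2=\Omega(\epsilon^{-2})$ iterations on $P_\epsilon$ to reach a point where $\|\nabla f_0+\nu\nabla f_1\|\le\epsilon$ for some $\nu\in\mathbb R$.*

**Proof.** For every $\nu$, the inner product of $\nabla f_0+\nu\nabla f_1$ with $(1,\cos a)$ is $-3\epsilon\cos(\omega a)$. If $|a|\le1/\omega$, the norm of $\nabla f_0+\nu\nabla f_1$ is thus at least $3\epsilon\cos(1)/\sqrt2>\epsilon$.

Put $u=b-\sin a$. By (1), the polygonal path of the iterates satisfies

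$$0\le u\le\sin(\omega a)/64 .$$

The path is connected and starts at $a=0$, so it stays in $a\ge0$. To reach the required point it must cross the strip $0\le a\le1/\omega$.

Let $M=\lfloor1/(2\pi\omega)\rfloor$. For $j=0,\dots,M-1$, let $I_j\supset J_j$ be the intervals with center $3\pi/2+2\pi j$ and half-lengths $\pi/3$ and $1/2$. Parametrize a non-vertical line by $a$. Over $I_j$ we then have

$$u''=\sin a\le-1/2,\qquad f_0''\le-1/3 .$$

Consider a piece of a step that lies over $I_j$ and has horizontal extent $\lambda$. At its midpoint $u\ge\lambda^2/16$, so $\lambda\le1/2$. Since $\pi/3-1/2>1/2$, every step that meets the strip over $J_j$ lies entirely over $I_j$.

By (1), the derivative of $f_0$ at the start of such a step is non-positive. If its horizontal extent is $\lambda_k$, the step therefore lowers the cost by at least $\lambda_k^2/6$. Summing over these steps gives $\sum\lambda_k^2\le6/64$.

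The same steps cover all the intervals $J_j$, so $\sum\lambda_k\ge M$. By the Cauchy–Schwarz inequality, their number is at least $64M^2/6\ge10M^2$. ∎

The exponent $2$ is already attained by quadratic overestimators, under the regularity assumptions of [9]. The theorem concerns the problem as posed. It makes no claim about reformulations, such as moving the cost into a constraint.

## 7. Concluding remarks

For smooth problems with only linear equality constraints, the optimal iteration exponent of local inner-convex SCP is $5/4$ at every order of smoothness $p\ge4$. Fourth-order Taylor expansions attain it, and further terms cannot lower it. With a non-convex cost and one non-convex inequality constraint, no term beyond the gradient lowers the worst-case exponent below $2$.

Several matters are not settled here. A logarithmic factor separates Theorems 1 and 2. The approximations of Theorem 1 are not shown to be computable in polynomial time. Theorem 2 is proven for deterministic procedures, in a dimension that grows with $1/\epsilon$, and on smooth functions that are not analytic.
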